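# On the noise cost of bounded overshoot for differentiators with an absolute deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that gives a chain of $n\ge2$ integrators an absolute deadline cannot be uniformly Lyapunov stable. Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez proved this and left the case of differentiators undecided. This note shows that differentiators can have both properties, and quantifies the cost in noise sensitivity. For every $n\ge2$, we construct a differentiator with an absolute deadline $T$ whose unperturbed error never exceeds a fixed multiple of its value at any earlier time. If the error must decay like a given power of the remaining time, with a sufficiently large constant independent of the initial time, then the least possible noise gain as $t\to T^-$ has the exact order
$$\Big(\frac{1}{T-t}\log\frac1{T-t}\Big)^{n-1}.$$
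Linear designs avoid the logarithm, but they peak. For a large exponential decay rate $\mu$, the corresponding exact order is $(\mu\log\mu)^{n-1}$.

## 1. Introduction

Time-varying gains that become infinite at a time $T$ can drive a control or estimation error to zero by that time (Song et al., 2017; Holloway and Krstic, 2019). Aldana-López et al. (2023) observed that many such algorithms have an *absolute deadline*: the error converges by $T$ however late the trajectory starts. They proved that, for nonscalar integrator chains, this property forces unbounded gains and allows arbitrarily small noise to cause divergence. For controllers they also proved that uniform Lyapunov stability fails, and identified this as a main reason for the lack of robustness. They point out that their theorem on differentiators has no such item.

Existing results suggest that the missing item should hold. Fast linear observers peak (Izmailov, 1987; Sussmann and Kokotović, 1991). The nonscalar differentiators that Aldana-López et al. (2021) obtain by time scaling are uniformly Lyapunov stable only if their gain is bounded. The observers of Khalil (2017) and Astolfi et al. (2018) limit peaking by saturation, but use known bounds on the state and have no deadline. As for noise, Seeber and Haimovich (2026) give tight error bounds for arbitrary causal differentiators, without any requirement of internal stability. The limits of Abdel Aal et al. (2026) concern the growth of the gain rather than the effect of noise. To our knowledge, the effect of a stability requirement on the achievable noise gain has not been determined.

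In this note, we show that the missing item is false in general, and true for every differentiator whose noise gain has the best possible order. If the overshoot is bounded by a constant, the noise gain must exceed that order by the $(n-1)$-th power of a logarithm. For every sufficiently large overshoot bound, we construct a differentiator that loses no more than this. It has no additional states and uses no bound on the initial error, the noise or the disturbance.

**Notation:** Boldface letters denote vectors and matrices, and $\|\mathbf x\|=\max_i|x_i|$. The unit vectors of $\mathbb R^n$ are $\mathbf e_1,\dots,\mathbf e_n$, and $\mathbf J\mathbf x=[x_2,\dots,x_n,0]^T$. We write $u_+=\max(u,0)$, and $\operatorname{sat}_\rho(u)$ is the point of $[-\rho,\rho]$ nearest to $u$. Logarithms are natural.

## 2. Preliminaries and definitions

We study differentiation error dynamics of the form considered by Aldana-López et al. (2023),
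$$\dot{\mathbf x}=\mathbf J\mathbf x+\boldsymbol\phi(t,x_1+\eta)+\mathbf e_n d,\qquad t\in[0,T),\quad n\ge2. \tag{1}$$
The noise $\eta$ and the disturbance $d$ are measurable, with $|\eta|\le N$ and $|d|\le L$. The system is *unperturbed* if $\eta=d=0$. We assume that the unperturbed system has the zero solution, and a Filippov solution on $[s,T)$ from every state at every time $s$.

**Definition 1 (Absolute deadline).** System (1) has an *absolute deadline* at $T$ if every solution with $\eta=0$, starting at any time $s\in[0,T)$, satisfies $\lim_{t\to T^-}\mathbf x(t)=\mathbf 0$.

**Definition 2 (Stability and overshoot).** The origin is *uniformly Lyapunov stable* if, for every $\epsilon>0$, there is $\delta>0$ such that $\|\mathbf x(s)\|\le\delta$ implies $\|\mathbf x(t)\|\le\epsilon$, for all unperturbed solutions and all $s\le t<T$. The system has *overshoot at most $M$* if all these solutions satisfy $\|\mathbf x(t)\|\le M\|\mathbf x(s)\|$.

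Bounded overshoot implies uniform Lyapunov stability. Noise sensitivity must be measured at a given convergence speed, since $\boldsymbol\phi=\mathbf 0$ ignores noise entirely. We only ask that an error in the highest derivative be halved.

**Definition 3 (Noise gain).** For $s<t<T$, let $\Gamma(s,t)\in[0,\infty]$ be the infimum of all $\gamma\ge0$ such that
$$|x_n(t)|\le\tfrac12|x_n(s)|+\gamma N$$
for every $N$ and every solution with $d=0$, $|\eta|\le N$ and $\mathbf x(s)\in\mathbb R\mathbf e_n$.

For example, consider the linear design $\phi_i(t,y)=-k_iy/(T-t)^i$. In the time variable $-\log(T-t)$, the coordinates $z_i=(T-t)^{i-n}x_i$ satisfy, for $d=0$,
$$\mathbf z'=\big(\mathbf J+\operatorname{diag}(n-1,\dots,0)-\mathbf k\mathbf e_1^T\big)\mathbf z-\mathbf k\,(T-t)^{1-n}\eta .$$
The eigenvalues can be assigned freely. For every $a>0$, a suitable $\mathbf k$ therefore gives, when $T-s\le1$,
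$$\|\mathbf x(t)\|\le C\Big(\frac{T-t}{T-s}\Big)^{a}\max_i\frac{|x_i(s)|}{(T-s)^{n-i}}+\frac{CN}{(T-t)^{n-1}} . \tag{2}$$
Hence $\Gamma(s,t)=O((t-s)^{1-n})$ when $T-t$ is a sufficiently small fixed fraction of $T-s$. The coefficient of the initial error in (2) is unbounded as $s\to T^-$.

## 3. Stability and noise sensitivity

### 3.1 Lower bounds

The first theorem applies to every system (1), with or without a deadline.

**Theorem 1.** *Let $c_n=(n-1)!/4$ and $0\le s<t<T$, with $\tau=t-s<1/4$. Then:*

**i)** *$\Gamma(s,t)\ge c_n\tau^{1-n}$.*

**ii)** *If the origin is uniformly Lyapunov stable, then $\tau^{n-1}\Gamma(s,t)\to\infty$ as $\tau\to0$, uniformly in $s$.*

**iii)** *If the overshoot is at most $M$, with $M>1$, then*
$$\Gamma(s,t)\ge c_n\left(\frac{\log\frac1{4\tau}}{\tau\log M}\right)^{n-1}.$$
*If the overshoot is at most $1$, then $\Gamma(s,t)=\infty$.*

**Remark 1.** The order in item i) is known (cf. Seeber and Haimovich, 2026, Proposition 4.6), and (2) attains it. Item ii) supplies the missing instability statement for every differentiator, linear or not, that attains this order on arbitrarily short intervals.

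### 3.2 Differentiators attaining the bound

Put $\ell(t)=\log\big(2+\frac1{T-t}\big)$.

**Theorem 2.** *For every $n\ge2$ there is $M_n>1$ with the following property. For all $T,a>0$, there are a constant $C$ and a function $\boldsymbol\phi(t,y)$ such that every solution of (1) satisfies, for all $N,L\ge0$ and $0\le s\le t<T$,*
$$\|\mathbf x(t)\|\le M_n\Big(\frac{T-t}{T-s}\Big)^{a}\|\mathbf x(s)\|+C\Big(\frac{\ell(t)}{T-t}\Big)^{n-1}\big(N+(T-t)^nL\big). \tag{3}$$
*On every compact subinterval of $[0,T)$, the function $\boldsymbol\phi$ is piecewise constant in $t$ and globally Lipschitz in $y$. In particular:*

**i)** *The system has an absolute deadline at $T$ for every bounded disturbance.*

**ii)** *Its overshoot is at most $M_n$, so its origin is uniformly Lyapunov stable.*

Together, the two theorems determine the optimal order of the noise gain.

**Corollary 3.** *Fix $n\ge2$ and $M\ge M_n$, and let $d=0$.*

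**i)** *Fix $T,a>0$. If all solutions of (1) satisfy*
$$\|\mathbf x(t)\|\le M\Big(\frac{T-t}{T-s}\Big)^a\|\mathbf x(s)\|+\gamma(t)N$$
*for all $s\le t<T$ and all $N$, then $\gamma(t)\ge c\,(\ell(t)/(T-t))^{n-1}$ near $T$, for some $c>0$. This order is attained.*

**ii)** *Consider (1) on $[0,\infty)$. Let $\gamma^*(\mu)$ be the infimum of all $\gamma$ for which some $\boldsymbol\phi$ achieves*
$$\|\mathbf x(t)\|\le Me^{-\mu(t-s)}\|\mathbf x(s)\|+\gamma N$$
*for all $s\le t$ and all $N$. For large $\mu$, the value $\gamma^*(\mu)$ lies between two positive constant multiples of $(\mu\log\mu)^{n-1}$. A time-periodic $\boldsymbol\phi$ attains this order.*

**Remark 2.** The noise gain in (3) is unbounded, as Theorem 2 of Aldana-López et al. (2023) requires. Thus small noise can make a differentiator with an absolute deadline diverge even when it is uniformly stable.

## 4. Discussion

A controller can remove an error in $x_1$ only through $x_2$, which must be large if little time is left. A differentiator corrects $x_1$ directly, so this obstruction disappears. A weaker one remains. Under bounded overshoot, a differentiator that has just seen a small $x_1$ cannot make a large correction, because that value might be the entire error. To remove a large error in $x_n$, it must first enlarge $x_1$. Each fresh piece of evidence justifies only a bounded factor, so about $\log(1/\tau)$ measurements are needed within the time $\tau$. Each measurement is then shorter by that factor, and correspondingly more sensitive to noise.

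The construction follows this description. It uses $x_1$ to store a guess for the size of the error, and raises the guess until it is large enough. This adapts the zooming idea of Brockett and Liberzon (2000), but without a separate zoom variable. Treating the derivatives successively through saturations is familiar from cascade observers (Khalil, 2017; Astolfi et al., 2018). The main difficulty here is that a continuous correction has borderline states between guesses, and noise can hold the trajectory at them. Lemma 1 provides a sign property that makes those states harmless. The lower bound iterates the device of absorbing a smooth noise into the state, used by Levant (1998) and Aldana-López et al. (2023).

The results have three limits. The construction is an existence proof with large constants and short pulses, and is not proposed for implementation. It does not cover $1<M<M_n$. For uniform Lyapunov stability without a linear overshoot bound, we do not determine the rate of divergence in Theorem 1-ii).

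## 5. Illustrative example

Let $n=2$ and $\boldsymbol\phi(t,y)=-\big[\frac{6}{T-t},\frac{6}{(T-t)^2}\big]^Ty$. These are the leading terms of Example 1 in Holloway and Krstic (2019). With $d=0$ and $\theta=(T-t)/(T-s)$, the solution satisfies
$$x_2(t)=(3\theta^2-2\theta^3)x_2(s)-\frac{6\theta^2(1-\theta)}{T-s}x_1(s)+\frac1{T-t}\int_\theta^1(18u^2-24u^3)\,\eta\Big(T-\frac{T-t}{u}\Big)du .$$
For $\theta=1/2$, so that $\tau=t-s=T-t$, the initial error in $x_2$ is exactly halved and
$$\Gamma(s,t)=\frac{57}{64\,\tau}.$$
An initial error in $x_1$, however, is amplified by $3/(8\tau)$. By Theorem 1-iii), every differentiator with overshoot at most $2$ has
$$\Gamma(s,t)\ge\frac1{4\tau}\log_2\frac1{4\tau}.$$
This exceeds the linear value for all $\tau\le1/64$, and the ratio tends to infinity at the deadline.

## 6. Conclusion

For differentiators, an absolute deadline is compatible with uniform Lyapunov stability. What uniform stability excludes is a noise gain of the order achieved by linear designs. Under a fixed, sufficiently large overshoot bound and power-law or exponential decay, the loss is exactly the $(n-1)$-th power of a logarithm. The optimal dependence on the overshoot bound remains open.

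## A. Appendix

### A.1 Proof of Theorem 1

Let $K\ge1$ be an integer, $h=\tau/K$ and $s_k=s+kh$. Take $\mathbf x(s)=\mathbf e_n$, and for $t'\in[s_k,s_{k+1})$ define
$$\mathbf p(t')=e^{\mathbf J(t'-s_k)}\mathbf e_n,\qquad \eta=-p_1,\qquad \mathbf z=\mathbf x-\mathbf p .$$
Then $|\eta|\le N=h^{n-1}/(n-1)!$, and $\mathbf z$ solves the unperturbed system on each subinterval. On the first one we take $\mathbf z=\mathbf0$. At each of the $K-1$ interior points, $\mathbf z$ jumps by $(e^{\mathbf Jh}-\mathbf I)\mathbf e_n$, which has norm $h$. Since $x_n=z_n+1$, Definition 3 gives
$$\|\mathbf z(t^-)\|\le\tfrac14\quad\Longrightarrow\quad\Gamma(s,t)\ge\frac1{4N}=c_n(K/\tau)^{n-1}. \tag{4}$$

**Item i):** Take $K=1$.

**Item ii):** Fix $K$ and put $\epsilon_K=1/4$. Going backwards, choose $\epsilon_{k-1}>0$ so that an unperturbed solution of norm at most $2\epsilon_{k-1}$ subsequently has norm at most $\epsilon_k$. If $h\le\min_k\epsilon_k$, induction gives $\|\mathbf z(s_k^-)\|\le\epsilon_k$. Thus (4) applies for all sufficiently small $\tau$, independently of $s$. Since $K$ is arbitrary, the claim follows.

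**Item iii):** Here $\|\mathbf z(t^-)\|\le h(M+\dots+M^{K-1})\le\tau M^{K-1}$. For $M>1$, use (4) with $K=1+\lfloor\log\frac1{4\tau}/\log M\rfloor$. For $M=1$, it applies to every $K$. ∎

### A.2 Proof of Theorem 2 and Corollary 3

The following statement about one short window is proved in A.3–A.6.

**Proposition 4.** *There are $M_0,C_0\ge1$ and $\tau_0\in(0,1/3]$, depending only on $n$, with the following property. For every $\tau\in(0,\tau_0]$ there is $\boldsymbol\phi$ on $[0,\tau]$, piecewise constant in $t$ and globally Lipschitz in $y$, such that for $d=0$ and $0\le s\le t\le\tau$,*
$$\|\mathbf x(t)\|\le M_0\|\mathbf x(s)\|+\gamma_\tau N,\qquad \|\mathbf x(\tau)\|\le\tfrac12\|\mathbf x(0)\|+\gamma_\tau N, \tag{5}$$
*where $\gamma_\tau=C_0(\tau^{-1}\log\tau^{-1})^{n-1}$.*

**Theorem 2.** Choose $\theta\in(0,1/3]$ with $\theta T\le\tau_0$ and $(1-\theta)^a\ge1/2$. Divide $[0,T)$ into consecutive windows of lengths $\tau_k=\theta(1-\theta)^kT$, and apply Proposition 4 on each.

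In window $k$, let $\mathbf p$ solve $\dot{\mathbf p}=\mathbf J\mathbf p+\mathbf e_nd$ and vanish at the later of $s$ and the start of the window. Then $|p_1|\le L\tau_k^n$ and $\|\mathbf p\|\le L\tau_k$. The difference $\mathbf x-\mathbf p$ solves (1) with no disturbance and with noise $\eta+p_1$. Hence (5) holds in the presence of $d$ if $\gamma_{\tau_k}N$ is replaced by
$$f_k=2\gamma_{\tau_k}(N+L\tau_k^n).$$
These numbers satisfy $f_k\le\frac32f_{k+1}$.

Suppose $t$ lies in window $k$ and $[s,t]$ contains $j$ complete windows. Chaining (5) and summing a geometric series gives
$$\|\mathbf x(t)\|\le M_0^22^{-j}\|\mathbf x(s)\|+Cf_k.$$
Since $(T-t)/(T-s)\ge(1-\theta)^{j+2}$ and $\tau_k$ is comparable to $T-t$, this proves (3) with $M_n=4M_0^2$. Items i) and ii) follow from (3). ∎

**Corollary 3.** Both estimates imply overshoot at most $M$. For the lower bounds, apply Theorem 1-iii) with $\tau=((2M)^{1/a}-1)(T-t)$ in item i), and with $\tau=\log(2M)/\mu$ in item ii). The upper bound in item i) is (3). For item ii), repeat the window of length $(\log2)/\mu$ periodically and chain (5) as above. ∎

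### A.3 Construction for Proposition 4

From now on, $c$ and $C$ denote positive constants depending only on $n$. We choose $\Lambda\ge32$ large in terms of $n$, and then $B$ large in terms of $n$ and $\Lambda$. Constants $C_*$ may depend on $n,\Lambda,B$. Put $\beta=2^{-n}$.

For a large parameter $Q$ and $\tau\le1/Q$, set
$$h=\frac{\tau}{Q\log(1/\tau)},\qquad K=\lceil\log(1/h)\rceil .$$
Then $h\le\tau$, $Kh\le4\tau/Q$ and $\Lambda^K\ge h^{-2}$. The notation $o(\cdot)$ refers to $Q\to\infty$ with $n,\Lambda,B$ fixed.

We first work with two idealized operations.

- During a *wait*, $\dot{\mathbf x}=\mathbf J\mathbf x$.
- A *pulse* with field $\mathbf g$ takes no time. It moves the state along $d\mathbf x/d\vartheta=\mathbf g(y)$ for $0\le\vartheta\le1$, where $y=x_1+\eta(\vartheta)$ and $|\eta|\le N$.

A pulse *acts* if $\mathbf g(y)\neq\mathbf 0$ at some point, and its *size* is $\int_0^1\|\mathbf g(y)\|d\vartheta$.

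**Tests.** A test of order $1$ is a wait of length $h$. A test of order $m\in\{2,\dots,n\}$ has a centre $X>0$, a capacity $Z\ge X$ and a gain $\lambda\in\{1,2\}$. Put $\rho_0=hZ$, $\rho_k=h^kZ$ for $1\le k<m$, and $\rho_m=0$. Define polynomials $V_k$ and vectors $\mathbf v_k$ by
$$V_k(\zeta)=-\rho_k\binom\zeta k+\lambda\rho_{k+1}\binom\zeta{k+1},\qquad (\mathbf v_k)_i=h^{1-i}V_k^{(i-1)}(k).$$
Let $H$ be the odd continuous function that equals $1$ on $[h^n,1/4]$, vanishes at $0$ and on $[1/2,\infty)$, and is linear in between. For $k=0,\dots,m-1$, the test applies the pulse with field $H(y/X-1)\mathbf v_k$ and then waits for a time $h$. The definition gives:

> **(T)** The pulses of a test act only if $X/2<y<3X/2$. They have total size at most $CZ$, move $x_1$ by at most $ChZ$, and do not change $x_{m+1},\dots,x_n$.

**Pushes.** A push of order $m$ from $X$ is the pulse with field $\Lambda X\,G(y)\mathbf e_1$. Here $G$ is the trapezoidal function that vanishes outside $(X+h^mX,\Lambda X)$ and equals $1$ on $[X+2h^mX,\Lambda X-h^nX]$. Thus:

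> **(P)** A push never lowers $x_1$. It raises $x_1$ by at most $\Lambda X$, and not beyond $\Lambda X+N$. If $x_1\ge X+2h^mX+N$ before it, then $x_1\ge\Lambda X-h^nX-N$ after it.

**Sweeps and climbs.** The *levels* are the numbers $\Lambda^j$, $j\in\mathbb Z$. A *sweep* of order $m\le n-1$ with factor $b\in\{1,\Lambda\}$ consists of cycles $k=0,\dots,K-1$. The levels *active* in cycle $k$ are those with $j\equiv k\pmod K$, so each level is active once per sweep.

At every active level $X$, a cycle performs a test of order $m$ with $Z=bX$ and $\lambda=2$, followed by a push of order $m$ from $X$. The fields for different active levels have disjoint supports and are applied simultaneously. A *climb* is a sweep with $b=1$ followed by a sweep with $b=\Lambda$.

**Rounds.** Divide $[0,\tau]$ into $n^2$ rounds of equal length, starting at $t_1=0,t_2,\dots$. The first $n^2-1$ rounds form stages $m=1,\dots,n-1$ of $n+1$ rounds each. A round of stage $m$ consists of:

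1. A reset pulse with field $-n\log(1/h)\,y\,\mathbf e_1$. It replaces $|x_1|$ by at most $h^n|x_1|+N$.
2. A climb of order $1$.
3. A pulse with field $(\log B)\,y\,\mathbf e_1$. It multiplies $x_1$ by $B$, up to an error of at most $BN$.
4. If $m\ge2$, a climb of order $m$.
5. A pulse with field $-B|y|\,\mathbf e_2$.

The last round consists of steps 1–3, followed by:

- **F1.** A test of order $n$ at every level $X$, with $Z=X$ and $\lambda=2$.
- **F2.** A pulse whose field on each interval $[X,\Lambda X]$ between levels is $\Lambda X\,G_X(y)\mathbf e_1$, and is zero for $y\le0$. The function $G_X$ vanishes at $X$, $4X$ and $\Lambda X$. It equals $1$ on $[X+h^nX,4X-h^nX]$, equals $-1$ on $[4X+h^nX,\Lambda X-h^nX]$, and is linear in between.
- **F3.** A test of order $n$ at every centre $4X$, where $X$ is a level, with $Z=4BX$ and $\lambda=1$.
- **F4.** A reset pulse.

These operations take a time $O(Kh)=o(\tau)$, and the rest of each round is a wait. In even-numbered rounds, every field $\mathbf g(y)$ is replaced by $-\mathbf g(-y)$. Equivalently, round $r$ operates on $\sigma_r\mathbf x$, where $\sigma_r=(-1)^{r-1}$. All fields are globally Lipschitz and vanish at $0$.

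### A.4 Auxiliary lemmas

For the state $\mathbf x$ at the start of a test, write
$$P(\zeta)=\sum_{i=1}^n\frac{(h\zeta)^{i-1}}{(i-1)!}x_i-X=\sum_{k=0}^{n-1}D_k\binom\zeta k,\qquad D_n=0 .$$
Then $D_0=x_1-X$. For $k\ge1$, $D_k$ is a fixed linear combination of the numbers $h^{i-1}x_i$ with $i>k$.

At time $h\zeta$ into the test, the components of $\mathbf x-X\mathbf e_1$ are $h^{1-i}P^{(i-1)}(\zeta)$, provided that we update $P$ at each pulse. Pulse $k$ adds $\alpha_kV_k$ to $P$, where $\alpha_k=\int_0^1H\,d\vartheta$. Let $D_k^+$ be the final coefficients. At the end of the test,
$$x_1-X=D_m+\sum_{k<m}\binom mkD_k^+ . \tag{6}$$
For $m<n$, the mean value theorem for differences gives $D_m=h^mx_{m+1}(t')$ at some time $t'$ during the test.

**Lemma 1.** *Let $m\ge2$, suppose $|y-X|\le X/4$ throughout a test, and put $\nu=N+h^nX$. There are numbers $D_0^*,\dots,D_{m-1}^*$ with $|D_k^+-D_k^*|\le C\nu$ and the following properties.*

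**a)** *If $|D_k|\le\beta\rho_k$ for $0\le k<m$, then all $D_k^*$ vanish.*

**b)** *If $\lambda=2$ and $|D_k|\le\beta\rho_k$ for $1\le k<m$, then the $D_k^*$ are all nonnegative or all nonpositive. They are nonnegative if $D_0\ge-\beta\rho_0$, and nonpositive if $D_0\le\beta\rho_0$.*

**c)** *If $\lambda=1$, then $|D_k^*|\le C\max_{1\le j<m}|D_j|$ for $1\le k<m$.*

*Proof.* During pulse $k$, the quantity $u=x_1-X$ moves with speed at most $\rho_k$. It moves towards $0$ with exactly that speed whenever $|u|\ge\nu$. Hence $|\rho_k\alpha_k-\operatorname{sat}_{\rho_k}(P(k))|\le\nu$, where $P$ is taken just before the pulse.

Let the $D_k^*$ result from the recursion in which $\rho_k\alpha_k=\operatorname{sat}_{\rho_k}(P(k))$ exactly. Since $\rho_{k+1}\le\rho_k$, each step is a $C$-Lipschitz map of $(D_0,\dots,D_{m-1})$. This proves the error bound.

In this recursion, $P(k)$ is a combination of the coefficients of index at most $k$, with positive weights and with weight $1$ at index $k$. Put
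$$\omega_k=\sum_{j\le k}\lambda^{k-j}D_j/\rho_j.$$
As long as $|\omega_k|\le1$, induction gives $\alpha_k=\omega_k$ and $D_k^*=0$.

Suppose this first fails at $j$, with $\omega_j>1$. Then $\alpha_j=1$ and $D_j^*>0$. If $D_k+(\lambda-1)\rho_k\ge0$ for $j<k<m$, a second induction gives $P(k)\ge\rho_k$ before each later pulse, and therefore
$$\alpha_k=1,\qquad D_k^*=D_k+(\lambda-1)\rho_k\ge0. \tag{7}$$
The case $\omega_j<-1$ is symmetric.

Items a) and b) follow, because $\beta\sum_{j<m}2^j<1$. If $\lambda=1$ and $D_1=\dots=D_{m-1}=0$, then all $\omega_k$ equal $\omega_0$. Either no step saturates, or (7) or its mirror image applies with $j=0$. In both cases $D_k^*=0$ for $k\ge1$. The Lipschitz bound now gives c). ∎

**Lemma 2.** *For large $Q$, every state $\mathbf x$ and every later state $\mathbf x'$ in the window, including states inside pulses, satisfy*
$$\|\mathbf x'\|\le C_*\big(\|\mathbf x\|+N/h^{n-1}\big). \tag{8}$$
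*This holds for trajectories started from any state at any point of the window.*

*Proof.* A reset keeps $|x_1|$ below the larger of its initial value and $N$. Every other pulse outside the sweeps has $\|\mathbf g(y)\|\le C_*|y|$. Waits increase the norm by a factor of at most $e^\tau$. The number of these operations and of sweeps depends only on $n$, so it suffices to treat one sweep, started at any point.

Let $R=\|\mathbf x\|+N/h^{n-1}$, which we may assume positive. Let $Y$ be the smallest level with $Y\ge\Lambda R$. Follow the trajectory as long as $x_1\le3Y$, so that no level above $Y$ acts.

By (T) and a geometric sum, $|x_i|\le CbY/\Lambda$ for $i\ge2$ until level $Y$ is tested, and $|x_i|\le CbY$ afterwards. For $i>m$, we have $|x_i|\le CY/\Lambda$ throughout. Waits and tests thus move $x_1$ by $o(Y)$ in total. Pushes from levels below $Y/\Lambda$ move it by at most $2Y/\Lambda$. Apart from the pushes from $Y/\Lambda$ and $Y$, the total motion of $x_1$ is therefore at most $3Y/\Lambda$.

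We claim that the push from $Y$ does not act. Until the push from $Y/\Lambda$ has acted, $y\le5Y/\Lambda<Y/2$. Hence level $Y$ can act only if its cycle directly follows that push. In that case the cycle is run from its beginning, and it starts with $x_1\le Y+N$ by (P).

If it starts with $x_1\le7Y/8$, then $y$ stays at most $Y$, and the claim holds. Otherwise $|y-Y|\le Y/4$ during the test. For large $\Lambda$, we also have $D_0\le N\le\beta hZ$ and $|D_k|\le C\rho_k/\Lambda\le\beta\rho_k$ for $1\le k<m$. By (6), and by Lemma 1-b) if $m\ge2$, the test ends with
$$x_1+N-Y\le D_m+C(N+h^nY)\le C(\Lambda^{-1}+h)h^mY<h^mY .$$
Here we used $m\le n-1$. This proves the claim.

Consequently $|x_1|\le Y+4Y/\Lambda$, so the bound $3Y$ is never reached. Since $Y<\Lambda^2R$, (8) follows. ∎

**Lemma 3.** *Let $\xi$ and $\xi^+$ be the values of $x_1$ before and after a climb of order $m$.*

**a)** *Let $m=1$. If $x_2\ge W>0$ throughout, and $|\xi|+N=o(hW)$, then $\xi^+\ge W/4$.*

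**b)** *Let $m\ge2$, $\xi>0$ and $N=o(h\xi)$. Suppose that initially $\tau^{(i-m)_+}|x_i|\le\xi/\Lambda$ for all $i\ge2$. Then $\xi^+\ge(1-o(1))\xi$, and the test pulses have total size at most $C\Lambda\xi^+$. If, in addition, $x_{m+1}\ge W$ throughout, with $0<W\le\xi/h$ and $N=o(h^mW)$, then $\xi^+\ge W/4$.*

*Proof.* Number the cycles of the climb $0,\dots,2K-1$. Let $X_0$ be the largest level active in cycle $0$ that does not exceed $hW/6$ in case a), or $\xi$ in case b). Then $X_k=\Lambda^kX_0$ is active in cycle $k$. Whenever $W$ is given, $\Lambda^K\ge h^{-2}$ implies $X_{2K}>W$.

**a)** Here $x_1$ is nondecreasing. Suppose $x_1\ge X_k-hW/5$ at the start of cycle $k$, as holds for $k=0$. If $X_k\le W/3$, the wait gives
$$x_1\ge X_k+4hW/5\ge X_k+2hX_k+N.$$
By (P), the hypothesis then holds for $k+1$. The first $k$ with $X_k>W/3$ gives the result.

**b)** Let $\bar x$ be the running maximum of $x_1$ during the climb. By (T), only tests at levels at most $3\bar x$ have acted. Their pulses have total size at most $C\Lambda\bar x$, so $|x_2|\le C\Lambda\bar x$. Waits and tests have therefore moved $x_1$ by $o(\bar x)$ in total. Since pushes do not lower $x_1$,
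$$x_1\ge(1-o(1))\bar x \tag{9}$$
at all times. This proves the first two assertions.

For the last one, put $\nu_k=N+h^nX_k$. Suppose $x_1\ge X_k-\nu_k$ at the start of cycle $k$, as holds for $k=0$, and suppose $X_k\le W/3$. We show that the test ends with
$$x_1\ge X_k+2h^mX_k+N. \tag{10}$$

If the cycle starts with $x_1\ge9X_k/8$, this follows from (9) and $N=o(\bar x)$. Otherwise $\xi\le\bar x\le2X_k$, so no test at a level above $X_k$ has acted. Let $Z$ be the present capacity at $X_k$. Earlier tests at lower levels have total size at most $CZ/\Lambda$. An earlier test at $X_k$ itself is possible only if we are now in the second sweep, and then its size is at most $CX_k=CZ/\Lambda$.

Including the initial data, we obtain $\tau^{(i-m)_+}|x_i|\le CZ/\Lambda$ for $i\ge2$. As $h\le\tau$, this gives $|D_k'|\le\beta\rho_k'$ for each coefficient $D_k'$ of index $1,\dots,m-1$ and its threshold $\rho_k'$, provided $\Lambda$ is large. Also $D_0\ge-\nu_k\ge-\beta\rho_0$, and $|y-X_k|\le X_k/4$ during the test. Lemma 1-b) and (6) now give
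$$x_1-X_k\ge h^mW-C\nu_k=(1-o(1))h^mW ,$$
which implies (10).

By (P), the hypothesis holds for $k+1$. The first $k$ with $X_k>W/3$, together with (9), gives $\xi^+\ge W/4$. ∎

### A.5 Contraction over one window

We show that, for all sufficiently large $Q$ and all $\tau\le1/Q$,
$$N\le h^{n-1}\|\mathbf x(0)\|/Q\quad\Longrightarrow\quad\|\mathbf x(\tau)\|\le\|\mathbf x(0)\|/4. \tag{11}$$
Suppose there are counterexamples with $Q\to\infty$. Divide the state, the noise and all levels by $\|\mathbf x(0)\|$. The lemmas are unaffected, because they use only ratios of levels. Then $\|\mathbf x(0)\|=1$, $N=o(h^{n-1})$, and $\|\mathbf x\|\le C_*$ by (8). We obtain a contradiction by proving $\mathbf x(\tau)=o(1)$ along a subsequence.

Define
$$\mathbf p(t)=e^{\mathbf Jt}\mathbf x(0),\qquad S_m=\max_{i\ge2}\tau^{(i-m-1)_+}|x_i(0)|,\qquad w_r=\sigma_rx_2(t_r).$$
If $S_{n-1}\to0$, then $\mathbf x=o(1)$ after the first reset, and (8) finishes the proof. We may thus assume that $S_{n-1}$ is bounded away from zero. Since $\tau S_m\le S_{m-1}\le S_m$,
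$$N+h^n=o(h^mS_m),\qquad 1\le m\le n-1. \tag{12}$$
In particular, every reset leaves $|x_1|=o(hS_1)$. The aim of stage $m$ is to achieve $w_r\ge S_m$.

For a polynomial $f$ of degree at most $n-2$, put $[f]=\max_j\tau^j|f^{(j)}(0)|$. On $[0,\tau]$ we have $|f|+\tau|\dot f|\le C[f]$. Moreover:

> **(A)** Among any $n$ consecutive rounds, there is one with $\sigma_rf(t_r)\ge c[f]$.

Indeed, the $(n-1)$-th difference of $f$ vanishes, so the $n$ numbers $\sigma_rf(t_r)$ sum to zero with positive binomial weights. Their maximum is thus at least $2^{1-n}\max_r|f(t_r)|$. This is at least $c[f]$ by equivalence of norms.

Note that $[p_2]=S_1$, and $S_m=\max(S_{m-1},[p_{m+1}])$ for $m\ge2$.

**Stage 1.** No pulse changes $x_3,\dots,x_n$, and only step 5 changes $x_2$. If $\kappa_r\ge0$ is the size of that pulse, then
$$w_{r+1}=-w_r+\kappa_r+\sigma_rf(t_r),\qquad f(t)=p_2(t)-p_2(t+\tau/n^2). \tag{13}$$

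Suppose $w_r<\epsilon S_1$ for all $r\le n+1$. Then $\sigma_rf(t_r)<2\epsilon S_1$ for $r\le n$, so $[f]\le C\epsilon S_1$ by (A). Equation (13) with $r=1$ gives $-w_1\le C\epsilon S_1$, and hence $|p_2(0)|\le C\epsilon S_1$. Thus $|p_2(t_r)|\le C\epsilon S_1$ for $r\le n$, and (A) yields $S_1\le C\epsilon S_1$. This is impossible for small $\epsilon$. Therefore $w_r\ge cS_1$ in some round of the stage, with $c\le1$.

In any such round, $\sigma_rx_2\ge w_r/2$ during the climb, because $x_2$ varies by $o(S_1)$. Lemma 3-a) and steps 3 and 5 give $\kappa_r\ge Bw_r$ for large $B$. Hence
$$w_{r+1}\ge(B-1)w_r-CS_1\ge S_1.$$
By induction, $w_{n+2}\ge S_1$.

**Stages $m=2,\dots,n-1$.** Let $E$ be the total size of all test pulses so far. Then $|x_i-p_i|\le CE$ for $i\ge3$, and $x_i=p_i$ for $i>m$. We show that every round of stage $m$ starts with
$$w\ge\max(S_{m-1},E), \tag{14}$$
where $w=w_r$. This holds at the start of stage 2, where $E=0$. By symmetry, we analyze a round with $\sigma_r=1$.

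By (14), $\tau^{(i-m)_+}|x_i|\le Cw$ for $i\ge3$ until step 4. In particular, $x_2=(1+o(1))w$ during steps 1–3. Lemma 3-a) with $W=w/2$ shows that step 4 starts with $x_1=\xi\ge Bw/9$. For large $B$, this and (12) give the hypotheses of Lemma 3-b). Hence $\xi^+\ge Bw/10$, and after step 4 both $|x_2|$ and the new value $E'$ of $E$ are at most $C\Lambda\xi^+$.

Step 5 lowers $x_2$ by $(1+o(1))B\xi^+$. The remaining wait changes $x_2$ by at most $C(S_1+E')\le C\Lambda\xi^+$. For large $B$, therefore,
$$w_{r+1}\ge B\xi^+/2\ge\max(w,E'). \tag{15}$$
Thus (14) persists and $w_r$ is nondecreasing.

If $S_m>S_{m-1}$, then $S_m=[p_{m+1}]$. By (A), some round of the stage has $\sigma_rx_{m+1}\ge W=cS_m$ throughout step 4, with $c\le1$. Here $W\le S_{m-1}/\tau\le\xi/h$, and $N=o(h^mW)$ by (12). Lemma 3-b) gives $\xi^+\ge cS_m/4$, so (15) gives $w_{r+1}\ge S_m$ for large $B$. In either case, the stage ends with $w\ge\max(S_m,E)$, as required for the next one.

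**The last round.** It starts with $w\ge\max(S_{n-1},E)$, also when $n=2$. Again take $\sigma_r=1$. As above, steps 1–3 give $x_1\ge Bw/9$ and $|x_i|\le Cx_1/B$ for $i\ge2$. Thus $x_1$ is bounded and bounded away from zero. It remains so during F1–F3, and each of the two tests moves it by $o(1)$. After F1, let $X\le x_1<\Lambda X$ with $X$ a level, and put $\nu=N+h^nX=o(h^{n-1})$.

*Case 1: $x_1$ is at distance at least $\nu$ from both $X$ and $\Lambda X$.* Then F2 brings $x_1$ within $\nu$ of $4X$. By (T), $|x_i|\le C\Lambda X$ for $i\ge2$. In F3 we therefore have $D_0=o(\rho_0)$, and $|D_k|\le C\Lambda\rho_k/B\le\beta\rho_k$ for $k\ge1$. Lemma 1-a) gives $D_k^+=o(h^{n-1})$ for all $k$.

*Case 2: $x_1$ is within $\nu$ of a level.* Lemma 1-b) applies to F1 at that level. The $D_k^*$ have a common sign, and by (6) their weighted sum is $o(h^{n-1})$. So each of them is $o(h^{n-1})$, and $h^{i-1}x_i=o(h^{n-1})$ for $i\ge2$ after F1. Since F2 changes only $x_1$, the test F3 starts with $D_k=o(h^{n-1})$ for $k\ge1$.

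At most one centre $X'$ acts in F3. If none does, these coefficients are unchanged. If F3 starts with $|x_1-X'|\le X'/8$, Lemma 1-c) gives $D_k^+=o(h^{n-1})$ for $k\ge1$. Otherwise the argument of $H$ varies by $o(1)$ within a region where $H$ is $4$-Lipschitz. The $\alpha_k$ then differ by $o(1)$, and
$$D_k^+=D_k+\rho_k(\alpha_{k-1}-\alpha_k)=o(h^k),\qquad 1\le k<n .$$

In all cases, $D_k^+=o(h^k)$ for $k\ge1$ after F3, so $x_i=o(1)$ for $i\ge2$. The reset F4 makes $x_1=o(1)$, and the final wait preserves these bounds. This proves (11).

### A.6 Realization in continuous time

Fix $Q$ so that (8) and (11) hold, and put $\tau_0=1/Q$. If the hypothesis of (11) fails, then $\|\mathbf x(0)\|\le QN/h^{n-1}$, and (8) bounds $\mathbf x(\tau)$. In all cases,
$$\|\mathbf x(\tau)\|\le\tfrac14\|\mathbf x(0)\|+C_*(Q+1)N/h^{n-1}. \tag{16}$$

Now fix $\tau\le\tau_0$. Set $\boldsymbol\phi=\mathbf0$ during waits. Replace each pulse by an interval of length $\delta$ on which $\boldsymbol\phi(t,y)=\mathbf g(y)/\delta$, and shorten the last wait so that the total duration remains $\tau$. In the variable $\vartheta$, the pulse equation becomes
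$$d\mathbf x/d\vartheta=\mathbf g(y)+\delta\mathbf J\mathbf x.$$

There are finitely many pulses, and their fields are globally Lipschitz and vanish at $0$. Consider an actual and an idealized trajectory with the same noise and the same state $\mathbf x(s)$ at any starting point. By Grönwall's inequality, they differ at corresponding points by at most $C(\tau)\,\delta\,(\|\mathbf x(s)\|+N)$. The same bound covers the shortening of the last wait.

Choose $\delta$ with $C(\tau)\delta\le1/4$. Since $h^{-1}=Q\tau^{-1}\log\tau^{-1}$, estimates (8) and (16) imply (5), with constants depending only on $n$. This proves Proposition 4. ∎
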